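# Precompact Projection Iterates for Smooth Pseudomonotone Equilibrium Problems in Hilbert Spaces Converge or Rotate Rigidly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a pseudomonotone equilibrium problem in a real Hilbert space of arbitrary dimension. The bifunction is convex in its second variable and has a continuous gradient on the diagonal, so every variational inequality with a continuous pseudomonotone operator is included. We prove that each complete, relatively compact orbit of the projected flow is constant or, after a change of time, a rigid rotation about a solution. We apply this to the one-step projection method with the usual diminishing steps. If its iterates are relatively compact, they either converge to a solution or accumulate on the closure of one rigid rotation. In both cases their length-weighted means converge in norm to a solution. No Lipschitz condition, weak continuity or paramonotonicity is assumed.

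*2020 Mathematics Subject Classification.* 47J25; 47J20; 47H25; 65K15.

*Keywords.* Pseudomonotone equilibrium problem, Projection method, Limit set, Ergodic theorem, Mann iteration.

## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. Given $f:C\times C\to\mathbb R$, we write $EP(f,C)$ for the set of points $c\in C$ with

$$f(c,y)\ge 0,\quad \forall y\in C. \tag{1}$$

For a pseudomonotone $f$ and a Lipschitz pseudocontraction $T$, Yao, Liou and Zhu [13] approximate a point of $Fix(T)\cap EP(f,C)$ by

$$\begin{cases} z_n=(1-\alpha_n)x_n+\alpha_nT[(1-\beta_n)x_n+\beta_nTx_n],\\ y_n=\arg\min_{y\in C}\{f(z_n,y)+\frac1{2\tau_n}\|z_n-y\|^2\},\\ u_n=\arg\min_{y\in C}\{f(y_n,y)+\frac1{2\tau_n}\|z_n-y\|^2\},\end{cases}$$

followed by a CQ projection. Here $T$ is called twice, as in Ishikawa [10], and $f$ is called twice, as in Korpelevich [11]. The two repetitions have the same motivation: a planar rotation defeats the projection method, and a modified planar rotation defeats the Mann iteration [5]. It is therefore natural to ask whether rotation is the *only* way in which a one-step method can fail.

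For monotone operators the picture is classical. Dafermos and Slemrod [6] proved that a contraction semigroup acts on each of its limit sets by affine isometries. Bruck [4] proved that weighted means of the projection iterates converge weakly to a solution. For later developments, see [9] on saddle point dynamics and [1] on monotone equilibrium problems.

These arguments do not apply to pseudomonotone problems. The flow is no longer nonexpansive, and Bruck's means can converge to a wrong point (Remark 3.8). One-step methods are usually analysed under an additional paramonotonicity-type condition, as in [12]. Bianchi, Hadjisavvas and Schaible [3] classified the maps $A$ on the whole of $\mathbb R^n$ for which both $A$ and $-A$ are pseudomonotone. A limit set, however, comes with no such two-sided hypothesis. Moreover, an infinite-dimensional compact limit set has a convex hull without relative interior, so there is no open set on which to reverse the flow or compare volumes.

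The purpose of this paper is to answer the question in every Hilbert space, for relatively compact iterates and bifunctions with a continuous diagonal gradient. We show that the Dafermos–Slemrod description of compact limit sets remains true when time is replaced by arc length. A strong ergodic theorem follows.

The proof shows that nearby recurrent orbits stay equidistant, and that their normal slices are either locally parallel or twisted. Twisting forces a rigid motion, while the parallel case is excluded topologically unless the orbit is a circle. This alternative is modelled on the theorem of Gromoll and Grove [7] that smooth one-dimensional metric foliations of space forms are flat or homogeneous. Contraction transverse to a flow appears in [8], and the passage from iterations to orbits is the standard ODE method [2]. We prove everything needed from these ideas.

## 2. Preliminaries

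In this section $A:C\to H$ is continuous and pseudomonotone, that is,

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,x-y\rangle\le0,\quad \forall x,y\in C. \tag{2}$$

Let $D\subset C$ be closed and convex, with metric projection $P_D$. We use the following terms.

- A *$D$-orbit* is a locally Lipschitz curve $x$ in $D$ such that, for almost every time,
$$\langle \dot x+Ax,y-x\rangle\ge0,\quad\forall y\in D. \tag{3}$$
It is *complete* if it is defined on $\mathbb R$.
- A nonempty compact set $\Gamma\subset D$ is *$D$-invariant* if each of its points lies on a complete $D$-orbit contained in $\Gamma$. Thus $\{z\}$ is $D$-invariant exactly when $z$ solves the variational inequality on $D$.
- A *$D$-polygon* is the piecewise affine curve through points $w_{n+1}=P_D(w_n-\alpha_nAw_n)$ which spends time $\alpha_n$ on its $n$th edge.
- A complete $C$-orbit *rotates rigidly about $c$* if, parametrized by arc length, it is $s\mapsto c+U_su$, $s\in\mathbb R$. Here $u\neq0$, and $\{U_s\}$ is a strongly continuous group of linear isometries of a closed subspace, with no nonzero common fixed vector.

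Taking $y=x(t\pm h)$ in (3) gives the first of the following relations. The second restates (3):

$$\|\dot x\|^2=-\langle Ax,\dot x\rangle,\qquad \frac{d}{dt}\|x-y\|^2\le2\langle Ax,y-x\rangle. \tag{4}$$

**Lemma 2.1.** *Let $Q\subset D$ be compact. Let $y_k$ be $D$-orbits in $Q$, or $D$-polygons with vertices in $Q$ whose mesh tends to zero on bounded time intervals. Suppose that their domains exhaust an interval. Then a subsequence converges locally uniformly to a $D$-orbit in $Q$, and its derivatives converge strongly in $L^2_{loc}$. In particular, if $D$ is compact, a $D$-orbit on $[0,\infty)$ starts at each point of $D$.*

*Proof.* The speeds are at most $\max_Q\|A\|$. By the Arzelà–Ascoli theorem, a subsequence converges to a curve $x$, with weak convergence of the derivatives. On an edge of a polygon,

$$\langle\dot y_k+Aw_n,y-w_{n+1}\rangle\ge0,\quad\forall y\in D.$$

Integrating over time intervals and passing to the limit gives (3) at the Lebesgue points of $\dot x$. The choice $y=w_n$ gives $\|\dot y_k\|^2\le-\langle Aw_n,\dot y_k\rangle$. Hence $\limsup\int\|\dot y_k\|^2\le\int\|\dot x\|^2$ by (4), and the convergence is strong. For orbits, use (3) and (4) in the same way. □

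**Lemma 2.2.** *(i) Let $w\in D$ and let $y$ be a $D$-orbit. If $\|y(\cdot)-w\|$ has a local extremum at an interior time $t_0$, then $y_0=y(t_0)$ satisfies*
$$\langle Ay_0,w-y_0\rangle\ge0\ge\langle Aw,y_0-w\rangle.$$

*(ii) If $\Gamma$ is $D$-invariant, then $\operatorname{dist}(\cdot,\Gamma)$ and $\max_{y\in\Gamma}\|\cdot-y\|$ are nonincreasing along $D$-orbits. For $w\in D$ and $\alpha\ge0$,*

$$\operatorname{dist}(P_D(w-\alpha Aw),\Gamma)^2\le\operatorname{dist}(w,\Gamma)^2+\alpha^2\|Aw\|^2. \tag{5}$$

*(iii) The distance to a compact arc of a $D$-orbit is nonincreasing along a $D$-orbit as long as it is attained at an interior point of the arc.*

*Proof.* If $\langle Ay_0,w-y_0\rangle<0$, then (4) makes the distance strictly decreasing near $t_0$. This and (2) prove (i).

Along an orbit $w(t)$, the square of each function in (ii) and (iii) is locally Lipschitz. At almost every time its derivative equals that of $\|w(\cdot)-y_0\|^2$, where $y_0$ is a nearest or farthest point at that time. This derivative is nonpositive by (4) and (i). For (5), expand $\|w-\alpha Aw-y_0\|^2$ with $y_0$ nearest to $w$. □

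**Lemma 2.3.** *Let $y$ be a complete $D$-orbit whose range has compact closure $\Gamma$. Then:*

*(i) $\Gamma$ is $D$-invariant and has no proper $D$-invariant subset;*

*(ii) $y$ visits each open set meeting $\Gamma$ with bounded gaps in time;*

*(iii) the distance to any $D$-invariant set is constant on $\Gamma$.*

*Proof.* By Lemma 2.1, the cluster set of $y(t)$ as $t\to-\infty$ is invariant. Let $\Gamma_0$ be any invariant subset of it. The function $\operatorname{dist}(y(t),\Gamma_0)$ is nonincreasing and has lower limit zero at $-\infty$. It therefore vanishes, so $\Gamma_0=\Gamma$. This proves (i).

If (ii) failed, Lemma 2.1 would give an invariant subset avoiding the open set. Finally, (iii) follows from (ii) and Lemma 2.2. □

## 3. Main results

We make the following assumptions on $f$.

(A1): $f(x,x)=0$ for all $x\in C$;

(A2): $f(x,y)\ge0$ implies $f(y,x)\le0$;

(A3): $f(x,\cdot)$ is convex for all $x\in C$;

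(A4): there is a continuous $A:C\to H$ such that $\lim_{t\downarrow0}f(x,x+t(y-x))/t=\langle Ax,y-x\rangle$ for all $x,y\in C$.

Then $f(x,y)\ge\langle Ax,y-x\rangle$. It follows that $A$ satisfies (2) and that $EP(f,C)$ is the solution set of the variational inequality for $A$ on $C$. Conversely, every continuous $A$ satisfying (2) arises from $f(x,y)=\langle Ax,y-x\rangle$.

The step sizes $\alpha_n>0$ are subject to

(C1): $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2\|Ax_n\|^2<\infty$.

**Algorithm 3.1.** *Step 0. Choose $x_0\in C$ and put $n=0$.*

*Step 1. (Projection) Compute $x_{n+1}=P_C(x_n-\alpha_nAx_n)$.*

*Step 2. (Averaging by length) Compute*

$$\gamma_n=\|x_{n+1}-x_n\|+\frac{\alpha_n}{\alpha_0+\dots+\alpha_n},\qquad \bar x_n=\frac{\sum_{k\le n}\gamma_kx_k}{\sum_{k\le n}\gamma_k}.$$

*Step 3. Increase $n$ by one and repeat from Step 1.*

The second term of $\gamma_n$ serves only to ensure $\sum\gamma_n=\infty$, by the Abel–Dini theorem.

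**Theorem 3.2.** *Assume (A1)–(A4) and (C1), and suppose that $\{x_n\}$ is relatively compact. Then $\bar x_n$ converges in norm to a point $c\in EP(f,C)$, and exactly one of the following holds:*

*(i) $x_n\to c$;*

*(ii) the cluster set of $\{x_n\}$ contains no solution and is the closure of one $C$-orbit which rotates rigidly about $c$.*

This rests on the following rigidity theorem.

**Theorem 3.3.** *Assume (A1)–(A4). Every nonconstant complete $C$-orbit with relatively compact range rotates rigidly about a point of $EP(f,C)$.*

*Proof.* Let $\Omega$ be the closure of the orbit and $K$ its closed convex hull. Both are compact, and $\Omega$ is $D$-invariant whenever $K\subset D\subset C$.

**Step 1. The centre.** Let $c$ be the unique minimizer of $w\mapsto\max_{y\in\Omega}\|w-y\|$ on $H$. Projection onto $K$ does not increase this function, so $c\in K$. Given $y\in C$, put $D=\operatorname{conv}(K\cup\{y\})$. A $D$-orbit starting at $c$ exists, and it is constant by Lemma 2.2(ii). Hence $\langle Ac,y-c\rangle\ge0$, so $c\in EP(f,C)$.

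Translate so that $c=0$. By Lemma 2.3(iii), $\Omega$ lies on a sphere $\|y\|=\rho>0$. For $w\in K$ we have $\max_{y\in\Omega}\langle y,w\rangle\ge\|w\|^2$, and therefore

$$\operatorname{dist}(w,\Omega)^2\le\rho^2-\|w\|^2. \tag{6}$$

The origin is the only solution of the variational inequality on $K$. Indeed, if $z$ is a solution, then $\|\cdot-z\|$ is constant on $\Omega$. Thus $\langle z,\cdot\rangle$ is constant on $K$, which contains both $0$ and $z$.

We next choose $b<\rho$ so that, unless $\Omega$ is a circle, the set $V=\{w\in K:\operatorname{dist}(w,\Omega)\le b\}$ has the following property:

(P) every loop in $K$ sufficiently close to $\Omega$ is contractible in $V$.

Suppose first that some $z\in K$ has $-z\notin[0,\infty)\Omega$. The segments from $z$ to points near $\Omega$ stay uniformly away from $0$, and (6) supplies $b$.

Otherwise $-K\subset[0,\infty)\Omega$. Then $[0,\infty)K$ is a linear space, and $\Omega$ is its whole sphere of radius $\rho$. The dimension is finite by compactness, and it is at least two. Take $b=\rho/2$. Either $\Omega$ is a circle or the shell $V$ is simply connected.

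**Step 2. Tracks.** Put $a=(\rho-b)/2$, $K_a=\{w\in K:\|w\|\ge a\}$ and $B=\max_K\|A\|$. The continuous function $\max_{y\in K}\langle Aw,w-y\rangle$ is positive on $K_a$. By (3) and (4), the speed of a $K$-orbit in $K_a$ therefore lies in $[m,B]$, for some $m>0$.

Choose $\delta\in(0,a]$ such that $\|Ap-Aq\|\le m/2$ whenever $p,q\in K$ and $\|p-q\|\le\delta$. Set

$$\kappa=\frac m{2B}\le\frac12,\qquad \eta=\frac{\kappa\delta}{20}.$$

From (4) we obtain a transversality property:

(T) for $p\in K$, the function $\langle Ap,\cdot\rangle$ decreases by at least $m/2$ per unit length along any $K$-orbit in $K_a$ that stays within distance $\delta$ of $p$.

A *track* is a complete $K$-orbit in $K_a$, parametrized by arc length. Let $R$ be the union of all tracks and let $X=R\cap V$. The norm and $\operatorname{dist}(\cdot,\Omega)$ are constant along complete $K$-orbits, and points of $V$ have norm at least $2a$. Hence $X$ contains every complete $K$-orbit that meets $V$. In particular $\Omega\subset X$.

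By (T), every track $y$ satisfies

$$\|y(s)-y(r)\|\ge\kappa|s-r|\quad\text{for }|s-r|\le\delta. \tag{7}$$

If $\Omega$ is a circle, its track is thus a uniform rotation and the theorem holds. From now on we assume (P).

For $\|w-y(s)\|\le2\eta$, define

$$d(w;y,s)=\min_{|r-s|\le\delta}\|w-y(r)\|.$$

By (7), every minimizer satisfies

$$|r-s|\le2\|w-y(s)\|/\kappa\le\delta/5. \tag{8}$$

By Lemma 2.2(iii), $d(\cdot;y,s)$ is nonincreasing along $K$-orbits while it is defined.

If two tracks satisfy $w(0)=y(0)$, it follows that $w$ runs along $y$ for small positive times. By (T) it runs in the same direction. Iterating gives $w=y$ on $[0,\infty)$. By Lemma 2.1, the forward part of a track then depends continuously on its initial point. Together with Lemma 2.3(ii), this shows that for each track $y$, each $s_0$ and each $\theta>0$, the set

$$\Big\{s:\ \max_{|r|\le\delta}\|y(s+r)-y(s_0+r)\|<\theta\Big\} \tag{9}$$

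has bounded gaps.

**Step 3. Nearby tracks are equidistant.** *If $w,y$ are tracks and $\|w(t_0)-y(s_0)\|<\eta$, then $d(w(t);y,s_0)$ is constant for $t\in[t_0,t_0+\eta]$.*

For $p\in K$ and $\ell>0$, let $\nu_\ell(p)$ be the maximum of

$$\sum_j\big(\eta-\|y(s_j)-p\|\big)_+$$

over finite families in $[0,\ell]$ with mutual distances at least $\delta/2$. The function $\nu=\limsup_{\ell\to\infty}\nu_\ell/\ell$ is finite and Lipschitz.

Let $p=w(t)$ and $q=w(t')$ with $0\le t'-t\le\eta$. Take an optimal family for $p$ and discard its zero terms. By (7), its members are more than $\delta$ apart. Replace each $s_j$ by a minimizer for $d(q;y,s_j)$. By (8), the new family is still $\delta/2$-separated, and at most two members leave $[0,\ell]$. No term decreases, since

$$d(q;y,s_j)\le d(p;y,s_j)\le\|y(s_j)-p\|.$$

Thus $\nu(w(\cdot))$ is nondecreasing. By Lemma 2.3(ii), it is constant.

Now take $t=t_0$ and suppose that $d(p;y,s_0)-d(q;y,s_0)\ge3\theta>0$. We may assume $\theta<\eta-\|p-y(s_0)\|$. Every $s$ in the set (9) then satisfies

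$$\|p-y(s)\|<\eta,\qquad d(p;y,s)-d(q;y,s)\ge\theta.$$

If $s\in[0,\ell]$, optimality gives a member $s_j$ within $\delta/2$ of $s$, and hence within $\delta/10$ by (7). For this member, $\|y(s_j)-p\|\ge d(p;y,s)$ and $d(q;y,s_j)\le d(q;y,s)$. Its term therefore increases by at least $\theta$. Since (9) has bounded gaps, $\nu(q)>\nu(p)$, a contradiction.

**Step 4. Links.** Starting slightly before $t_0$ in Step 3 gives constancy on a neighbourhood of $t_0$. In particular, tracks through the same point also agree backwards. We write $s\mapsto p^s$ for the unique track with $p^0=p\in R$.

For $p,q\in R$ with $\|p-q\|<\eta$, put $\Delta(p,q)=\min_{|s|\le\delta}\|p-q^s\|$. By Step 3 and (8),

$$(t,s)\mapsto\Delta(p^t,q^s)\ \text{ is locally constant where it is defined.} \tag{10}$$

Call such a pair $(p,q)$ a *link* if $\langle Ap,q-p\rangle=0$.

*(a) The minimizer $s^*$ in $\Delta(p,q)$ is unique, and it is the only $s\in[-\delta/2,\delta/2]$ with $\langle Ap,q^s-p\rangle=0$. It satisfies*

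$$|s^*|\le\tfrac2m|\langle Ap,q-p\rangle|. \tag{11}$$

*If $(p,q)$ is a link, so is $(q,p)$.*

Indeed, by (10), $(0,s^*)$ locally minimizes $\|p^t-q^s\|$ in each variable. Applying Lemma 2.2(i) twice gives

$$\langle Ap,q^{s^*}-p\rangle=0=\langle Aq^{s^*},p-q^{s^*}\rangle.$$

All the assertions now follow from (T).

*(b) For each link $(p,q)$ there is a unique continuous $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$ such that every $(p^t,q^{\sigma(t)})$ is a link. These links have equal lengths, and $\sigma$ is an increasing homeomorphism.*

Locally, $\sigma(t)$ is the unique minimizer in (a), so it is continuous. The length is constant by (10), so the construction continues in steps of fixed size in both directions. Uniqueness follows from (a), and the link $(q,p)$ supplies the inverse. For small $t<0$, (T) gives $\langle Aq,p^t-q\rangle>0$. Then $\langle Ap^t,q-p^t\rangle<0$ by (2), whence $\sigma(t)<0$. We call $\sigma$ the *synchronization* of the link.

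*(c) If moreover $\|p\|\ge a+2\eta$ and $0<\lambda<1$, then $z(t)=(1-\lambda)p^t+\lambda q^{\sigma(t)}$ is an increasing reparametrization of a track.*

Let $l=\|p-q\|$, and let $w$ be a $K$-orbit starting at $z(0)$. For small $\tau>0$, Step 2 gives $t,s\in[-\delta,\delta]$ with

$$\|w(\tau)-p^t\|\le\lambda l,\qquad \|w(\tau)-q^s\|\le(1-\lambda)l.$$

The uniqueness in (a) implies $t,s\to0$ as $\tau\to0$. Since $\|p^t-q^s\|\le l$, it also implies $s=\sigma(t)$. Equality in the triangle inequality now gives $w(\tau)=z(t)$.

By (T), both $\langle Ap,w(\tau)\rangle$ and $\langle Ap,z(t)\rangle$ are strictly decreasing near zero. Hence $t$ is a continuous, strictly increasing function of $\tau$.

The same argument applies at every point of $z$. A bounded parameter interval has finite length and is traversed in finite time, since orbit speeds are at least $m$. Continuation therefore shows that each compact arc of $z$ is a reparametrized $K$-orbit. By (T), $z$ has length at least $(1-\lambda)\kappa$ per unit of $t$, so the concatenated orbit is complete.

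**Step 5. Slices move isometrically.** Let $R'=\{p\in R:\|p\|\ge3a/2\}$. Since $\eta\le a/40$, all points of $R$ within $\eta$ of $X$ belong to $R'$, and (c) applies within distance $\eta$ of $R'$. For $p\in R'$, put

$$\Sigma_p=\{u:(p,p+u)\text{ is a link}\},\qquad N_p=\overline{\operatorname{span}}\,\Sigma_p.$$

Then $Ap\perp N_p$. For $u\in\Sigma_p$, define $u(t)=(p+u)^{\sigma(t)}-p^t$, using the synchronization of $(p,p+u)$. The map $u\mapsto u(t)$ is a norm-preserving bijection from $\Sigma_p$ onto $\Sigma_{p^t}$, and $u(t)$ is continuous in $t$. By (c), $\lambda u\in\Sigma_p$ and $(\lambda u)(t)=\lambda u(t)$ for $0\le\lambda\le1$.

Let $u,v\in\Sigma_p$. Continuity of $A$ gives $\langle A(p+\varepsilon u),\varepsilon(v-u)\rangle=o(\varepsilon)$. By (11), $p+\varepsilon u$ is therefore linked to a point $p+\varepsilon v+o(\varepsilon)$ on the track of $p+\varepsilon v$, and

$$\Delta(p+\varepsilon u,p+\varepsilon v)=\varepsilon\|u-v\|+o(\varepsilon).$$

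The same holds at $p^t$, and the left side is unchanged by (10). Thus $\|u(t)-v(t)\|=\|u-v\|$. Consequently $u\mapsto u(t)$ extends to a surjective linear isometry

$$U_{p,t}:N_p\to N_{p^t},$$

which is strongly continuous in $t$.

We record two further facts. First, the midpoint of the link just constructed belongs to $R$ by (c), and it equals $p+\varepsilon(u+v)/2+o(\varepsilon)$. By (11), moving it by $o(\varepsilon)$ along its track puts it in $p+\Sigma_p$. Hence

$$u+v\in\overline{[0,\infty)\Sigma_p},\quad\forall u,v\in\Sigma_p. \tag{12}$$

Second, by (a), $p$ is the nearest point of its arc to $p+v$, and $p^h$ is the nearest point of its arc to $p^h+v(h)$. For small $h$ this gives $2\langle p^h-p,v\rangle\le h^2$ and $2\langle p-p^h,v(h)\rangle\le h^2$. Since $v(h)\to v$,

$$\langle p^h-p,v\rangle=o(h)\quad(h\to0),\quad\forall v\in\Sigma_p. \tag{13}$$

**Step 6. Twisted links.** Call a link $(p,q)$ in $R'$ *twisted* if $N_p\ne N_q$. Let $\sigma$ be its synchronization. We prove the following.

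*The link is twisted if and only if $Aq\not\perp N_p$. In that case every $(p^t,q^{\sigma(t)})$ is twisted, and both tracks are $C^1$. Writing $e(\cdot)$ for their unit tangents, we have*

$$N_p\oplus\mathbb Re(p)=N_q\oplus\mathbb Re(q).$$

*On this space, the extension of $U_{p,t}$ given by $e(p)\mapsto e(p^t)$ is an isometry, and it equals the corresponding extension of $U_{q,\sigma(t)}$.*

Suppose that $Aq\not\perp N_p$. Fix a sign for which

$$\Sigma^*=\{u\in\Sigma_p:\pm\langle Aq,u\rangle>0\}$$

is nonempty. Applying (12) to an element of $\Sigma^*$ and a small multiple of any element of $\Sigma_p$, we see that $\Sigma^*$ spans a dense subspace of $N_p$.

For small $h$ of the chosen sign, set

$$\xi_h=\frac{p^h-p}{\langle Aq,p-p^h\rangle}.$$

By (T), $\|\xi_h\|\le2/m$ and $\langle Ap,\xi_h\rangle\le-\kappa$. Fix a sequence $h\to0$ along which $\xi_h\rightharpoonup\xi$. Then $\langle Ap,\xi\rangle<0$, and $\xi\perp N_p$ by (13). Define

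$$Ju=u+\langle Aq,u\rangle\xi,\quad u\in N_p.$$

For $u\in\Sigma^*$, put $\varepsilon=\langle Aq,p-p^h\rangle/\langle Aq,u(h)\rangle$. This number is positive and tends to zero, and $(q,p^h+\varepsilon u(h))$ is a link. Since $p-q\in N_q$, we obtain

$$u(h)+\frac{p^h-p}{\varepsilon}\in N_q.$$

These vectors converge weakly to $Ju$. Hence $JN_p\subset N_q$.

Now synchronize this last link. By (c), the partner of $q^{\sigma(t)}$ is $p^{s(t)}+\varepsilon u(s(t))$, where $s$ is continuous and $s(0)=h$. The point $p^t$ is also linked to $q^{\sigma(t)}$. Thus (T) gives $|s(t)-t|\le\varepsilon\eta/\kappa$ whenever $|s(t)-t|\le\delta/2$, and by continuity this holds for all $t$. Moreover,

$$U_{q,\sigma(t)}\Big(u(h)+\frac{p^h-p}{\varepsilon}\Big)=u(s(t))+\frac{p^{s(t)}-p^t}{\varepsilon}.$$

Take the inner product with $v(t)$, where $v\in\Sigma_p$, and let $h\to0$. Using (13) at $p^t$, and then linearity and density, we get

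$$\langle U_{q,\sigma(t)}Ju,U_{p,t}v\rangle=\langle u,v\rangle=\langle Ju,v\rangle,\quad\forall u,v\in N_p. \tag{14}$$

Next, $\langle Ap,Ju\rangle=\langle Aq,u\rangle\langle Ap,\xi\rangle$, so $Ap\not\perp N_q$. The inclusion $JN_p\subset N_q$ gives $N_p\cap(Aq)^\perp\subset N_q$. Exchanging $p$ and $q$ gives $N_q\cap(Ap)^\perp\subset N_p$.

For $y\in N_q$, choose $u\in N_p$ with $y-Ju\perp Ap$. Then $y-Ju\in N_p\cap N_q$, where $J$ is the identity. Therefore

$$JN_p=N_q,\qquad N_p+N_q=N_p\oplus\mathbb R\xi.$$

In particular, the link is twisted.

Conversely, suppose that $Aq\perp N_p$. Then $Ap\perp N_q$, by the implication just proved with $p$ and $q$ exchanged. Each small $u\in\Sigma_p$ satisfies $p+u-q\in\Sigma_q$, so $N_p\subset N_q$. By symmetry the two spaces are equal.

Return to a twisted link. By (14), $U_{p,t}$ and $U_{q,\sigma(t)}$ have a common isometric extension

$$W_t:N_p+N_q\to N_{p^t}+N_{q^{\sigma(t)}},$$

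which is onto and strongly continuous in $t$. Hence the synchronized links are all twisted.

The unit vector $e_t=W_t\xi/\|\xi\|$ spans the orthogonal complement of $N_{p^t}$ in the range. It is therefore parallel to the vector $\xi$ constructed at time $t$. Thus $\langle Ap^t,e_t\rangle$ never vanishes, and by continuity it is negative.

At almost every $t$, the track has a unit derivative, which is a positive multiple of that same vector $\xi$. This derivative equals $e_t$. Since $e_t$ is continuous, the track is $C^1$ and $W_te(p)=e(p^t)$. The same argument applies to $q$, which proves the assertion.

**Step 7. A twisted link forces rigidity.** If $p$ belongs to a twisted link, let $F_{p,t}$ be the affine isometry on $p+(N_p\oplus\mathbb Re(p))$ that sends $p$ to $p^t$ and has the extension in Step 6 as its linear part. This definition depends only on $p$ and $t$. Put $\mathcal F(p)=\{F_{p,t}:t\in\mathbb R\}$.

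For a twisted link $(p,q)$, we have $F_{p,t}(q)=q^{\sigma(t)}$. Step 6 gives $F_{p,t}=F_{q,\sigma(t)}$, and so

$$\mathcal F(p)=\mathcal F(q). \tag{15}$$

Suppose that $x\in\Omega$ belongs to a twisted link $(x,y)$ with synchronization $\sigma$. Choose $v\in\Sigma_x$ with $\langle Ay,v\rangle\ne0$. Let $s$ and $h$ be small, with $h$ of the same sign as $\langle Ay,v\rangle$, and put

$$\tilde y=y^{\sigma(s)},\qquad \varepsilon=\frac{\langle A\tilde y,x^s-x^{s+h}\rangle}{\langle A\tilde y,v(s+h)\rangle}\in(0,1),\qquad z=x^{s+h}+\varepsilon v(s+h).$$

Then $(x^s,\tilde y)$, $(\tilde y,z)$ and $(z,x^{s+h})$ are links, and all three are twisted:

- The first is twisted by Step 6.
- For the second, $v(s+h)$ lies in $N_z$ and is not orthogonal to $A\tilde y$.
- For the third, $\tilde y-x^{s+h}$ lies in $N_z$. If it lay in $N_{x^{s+h}}$, then $\tilde y$ would be linked to both $x^s$ and $x^{s+h}$, contrary to (a).

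By (15), $\mathcal F(x^s)$ is constant for $s$ near zero. Every point of the track belongs to a twisted link, so $\mathcal F(x^s)$ is locally constant, hence constant, on $\mathbb R$.

Fix $t$ and put $\zeta(s)=F_{x,t}(x^s)$. For each $s$ we have $F_{x,t}\in\mathcal F(x^s)$, so

$$(\zeta(s),\zeta'(s))=(x^r,e(x^r))\quad\text{for some }r.$$

By (4), the velocity $-\langle Ax^r,e(x^r)\rangle e(x^r)$ satisfies (3) at $x^r$ for almost every $r$, and by continuity for all $r$. Thus $\zeta$, traversed with speed $-\langle A\zeta,\zeta'\rangle\in[m,B]$, is a complete $K$-orbit. Uniqueness of tracks gives $\zeta(s)=x^{s+t}$. Consequently

$$\|x^{s+t}-x^{r+t}\|=\|x^s-x^r\|,\quad\forall r,s,t\in\mathbb R. \tag{16}$$

**Step 8. A twisted link exists.** Let $Y$ be the set of points of $X$ that belong to a twisted link. By Step 6, it is a union of tracks. We first show that

$$p\in Y,\quad q\in X,\quad \|p-q\|<\eta\quad\Longrightarrow\quad q\in Y. \tag{17}$$

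Let $(p,p+u)$ be twisted. We claim that $(p,p+\lambda u)$ is twisted for every $\lambda\in(0,1)$. Otherwise $p+v$ is linked to $p+\lambda u$ for all small $v\in\Sigma_p$. Then $A(p+v)$ is orthogonal to $u$ and $v$, so $p+v$ is linked to $p+u$. This gives $A(p+u)\perp N_p$, a contradiction.

After sliding $q$ along its track, we may assume that $(p,q)$ is a link. If it is twisted, then $q\in Y$. If not, $N_p=N_q$, and $(q,p+\lambda u)$ is a twisted link for small $\lambda$. This proves (17).

Suppose now that $\Omega\cap Y=\emptyset$, and put $\eta'=\kappa\eta$. For $p,q\in X$ with $\|p-q\|<\eta'$, define a homeomorphism of $\mathbb R$ by

$$h_{pq}(t)=s^*+\sigma(t),$$

where $s^*$ is given by (a) and $\sigma$ synchronizes $(p,q^{s^*})$. Thus $p^t$ is linked to $q^{h_{pq}(t)}$ at distance less than $\eta'$, and $h_{pp}$ is the identity.

If $p,q,r\in X\setminus Y$ are pairwise at distance less than $\eta'$, then

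$$h_{qr}\circ h_{pq}=h_{pr}. \tag{18}$$

Indeed, the two successive links are untwisted, so their three endpoints have the same space $N$. Since $2\eta'\le\eta$, the point $p^t$ is linked to $r^{h_{qr}(h_{pq}(t))}$ for all $t$. By (a) and (b), it remains to check that $|h_{qr}(h_{pq}(0))|\le\delta/2$.

By (8), $|h_{pq}(0)|\le2\eta$. For $|s|\le2\eta$ we have

$$\|r^{h_{qr}(s)}-r\|\le2\eta'+|s|\le4\eta.$$

Starting from $|h_{qr}(0)|\le\delta/5$, continuity and (7) give $|h_{qr}(s)|\le\delta/5$ on this whole interval. This proves (18).

Fix $x\in\Omega$. By recurrence, choose $\ell>\delta$ with $\|x^\ell-x\|<\eta'/8$. Close the arc $\{x^s:0\le s\le\ell\}$ by its chord to obtain a loop $\Lambda$. We take the chord short enough for (P) to apply.

We claim that $\Lambda$ is contractible in the open $\eta'/4$-neighbourhood of $X$. Put $G_\alpha=P_K(I-\alpha A)$, and let $\Phi_k=G_\alpha^k$ with $\alpha=k^{-2/3}$. Then $k\alpha\to\infty$ and $k\alpha^2\to0$. For any points $w_k\in V$, every cluster point of $\Phi_kw_k$ lies in $V$ by (5), and on a complete $K$-orbit by Lemma 2.1. Therefore

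$$\sup_{w\in V}\operatorname{dist}(\Phi_kw,X)\to0.$$

For large $k$, the loop $\Phi_k\Lambda$ is thus contractible in the required neighbourhood. The loops $G_{\theta\alpha}G_\alpha^j\Lambda$, with $0\le\theta\le1$ and $0\le j<k$, deform $\Lambda$ into $\Phi_k\Lambda$. By (5) they stay within $\eta'/4$ of $\Omega$. The claim follows.

Triangulate a contracting disc so finely that adjacent vertices have images less than $\eta'/2$ apart, with the endpoints of the chord among the vertices. Assign to each vertex a point of $X$ within $\eta'/4$ of its image. On the arc use the image itself, and in the interior of the chord use $x^\ell$.

By (17), no assigned point belongs to $Y$. By (18), the composition of the maps $h_{pq}$ around each triangle is the identity. The same then holds around the boundary of the disc. Along the arc the composition is $t\mapsto t-\ell$, so

$$h_{x^\ell x}(t-\ell)=t,\quad\forall t\in\mathbb R.$$

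This gives $h_{x^\ell x}(0)=\ell>\delta$, contrary to (8). Hence $\Omega\cap Y\ne\emptyset$.

**Step 9. Conclusion.** By Steps 7 and 8, some track in $\Omega$ satisfies (16). It is dense in $\Omega$ and has constant norm. The rule $U_tx^s=x^{s+t}$ therefore defines a strongly continuous group of linear isometries of $\overline{\operatorname{span}}\,\Omega$. By continuous dependence and uniqueness of tracks,

$$u^s=U_su,\quad\forall u\in\Omega,\ s\in\mathbb R. \tag{19}$$

If $v$ is fixed by the group, then $\langle v,\cdot\rangle$ is constant on $\Omega$, and hence on $K\ni0$. Thus $v=0$, and the proof is complete. □

*Proof of Theorem 3.2.* Let $\Omega$ be the cluster set of $\{x_n\}$. By (5) and (C1), $\operatorname{dist}(x_n,\Gamma)$ converges for every $C$-invariant set $\Gamma$. If $\Omega$ contains a solution $c$, it follows that $x_n\to c$. Since $\sum\gamma_n=\infty$, also $\bar x_n\to c$.

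Suppose that $\Omega$ contains no solution. Then $\liminf\|Ax_n\|>0$, so $\alpha_n\to0$. Let $\hat x$ be the polygon through the iterates. Lemma 2.1, applied to its time shifts, shows that $\Omega$ is $C$-invariant.

The closure $\Gamma$ of any complete orbit in $\Omega$ satisfies $\operatorname{dist}(x_n,\Gamma)\to0$, so $\Gamma=\Omega$. This orbit is nonconstant, and Theorem 3.3 gives (ii). Translate its centre $c$ to zero.

It remains to treat the means. Fix $\varepsilon>0$. The norm of $\int_0^\ell U_su\,ds$ is the same for all $u\in\Omega$. Since the group has no nonzero fixed vector, von Neumann's mean ergodic theorem gives $\ell_0$ such that this norm is at most $\varepsilon\ell$ for $\ell\ge\ell_0$.

Put $\tau=\ell_0/m$. Every limit of the shifts $\hat x(t+\cdot)$ as $t\to\infty$ traverses a track (19) with speed at least $m$. The derivatives converge strongly by Lemma 2.1. Hence, for all large $t$,

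$$\int_t^{t+\tau}\|\hat x'\|\ge\frac{\ell_0}2,\qquad \Big\|\int_t^{t+\tau}\|\hat x'\|\,\hat x\Big\|\le2\varepsilon\int_t^{t+\tau}\|\hat x'\|.$$

Summing over consecutive intervals and letting $\varepsilon\to0$ shows that the arc-length mean of $\hat x$ tends to zero. It also shows that $\sum_{k\le n}\|x_{k+1}-x_k\|$ is eventually at least a positive multiple of $\sum_{k\le n}\alpha_k$.

Finally, $\|x_{k+1}-x_k\|\to0$ and $\gamma_k=\|x_{k+1}-x_k\|+o(\alpha_k)$. Thus $\bar x_n$ differs from the arc-length mean by $o(1)$, and $\bar x_n\to0$. □

In continuous time we obtain the pseudomonotone form of the Dafermos–Slemrod theorem for precompact orbits.

**Corollary 3.4.** *Assume (A1)–(A4). A $C$-orbit on $[0,\infty)$ with relatively compact range either converges to a solution, or its limit set is the closure of an orbit rotating rigidly about a solution.*

*Proof.* The limit set is invariant by Lemma 2.1. By Lemma 2.2(ii), it equals the closure of any complete orbit in it. Apply Theorem 3.3. □

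On a compact feasible set, we obtain an exact condition for the one-step method to converge.

**Corollary 3.5.** *Assume (A1)–(A4), and let $C$ be compact. The sequence $\{x_n\}$ converges for every initial point and all steps satisfying (C1) if and only if no $C$-orbit rotates rigidly.*

*Proof.* Sufficiency follows from Theorem 3.2. Conversely, the closure $\Gamma$ of a rotating orbit contains no solution, by Lemma 2.3(i). Start in $\Gamma$, with non-summable steps such that

$$\max_C\|A\|^2\sum_n\alpha_n^2<\operatorname{dist}(\Gamma,EP(f,C))^2.$$

By (5), the iterates stay away from $EP(f,C)$, so alternative (ii) holds. □

For a mapping $T:C\to C$, take $f(x,y)=\langle x-Tx,y-x\rangle$. Then $EP(f,C)=Fix(T)$, and Algorithm 3.1 with $\alpha_n\le1$ is the Mann iteration. If $T$ is pseudocontractive, $I-T$ is monotone. The next result needs only pseudomonotonicity.

**Corollary 3.6.** *Let $T:C\to C$ be continuous with relatively compact range, and let $I-T$ be pseudomonotone. Let*

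$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,$$

*where $\alpha_n\in(0,1]$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Then $\bar x_n$ converges in norm to a fixed point $c$. Either $x_n\to c$, or the cluster set of $\{x_n\}$ is the closure of an orbit rotating rigidly about $c$.*

*Proof.* The iterates lie in the compact set $\overline{\operatorname{conv}}(T(C)\cup\{x_0\})$, so Theorem 3.2 applies. □

**Remark 3.7.** Infinite-dimensional rotations do occur, with arbitrary frequencies. Regard complex $\ell^2$ as a real Hilbert space. Choose distinct $\omega_j>0$ and radii $r_j>0$ with $\sum(1+\omega_j^2)r_j^2<\infty$. On the compact set $C=\{z:|z_j|\le r_j\ \forall j\}$, put

$$Az=-g(z)(i\omega_jz_j)_j,$$

where $g$ is positive and continuous. This operator is continuous and pseudomonotone, and $s\mapsto(r_je^{i\omega_js})_j$ is a reparametrized complete orbit. Since $g$ is arbitrary, the change of time in Theorem 3.3 is necessary.

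**Remark 3.8.** The weights $\gamma_n$ cannot be replaced by Bruck's weights $\alpha_n$. On the closed unit disc of $\mathbb C$, take $Az=-(2+\operatorname{Re}z)\,iz$ and $x_0=1$. The only solution is $0$. The iterates stay on the unit circle, and their angles $\theta_n$ advance by $(1+o(1))\alpha_n(2+\cos\theta_n)$. Their $\alpha_n$-weighted means therefore converge to

$$\int_0^{2\pi}\frac{e^{i\theta}\,d\theta}{2+\cos\theta}\Big/\int_0^{2\pi}\frac{d\theta}{2+\cos\theta}=\sqrt3-2\ne0.$$

**Remark 3.9.** The proofs use relative compactness and (A4) in an essential way. We make no claim for merely bounded iterates, for nondifferentiable bifunctions, or for the combined problem $Fix(T)\cap EP(f,C)$ treated in [13].

## References

[1] P. N. Anh, T. N. Hai and P. M. Tuan, *On ergodic algorithms for equilibrium problems*, J. Global Optim., **64** (2016), 179–195.

[2] M. Benaïm, *Dynamics of stochastic approximation algorithms*, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer (1999), 1–68.

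[3] M. Bianchi, N. Hadjisavvas and S. Schaible, *On pseudomonotone maps T for which −T is also pseudomonotone*, J. Convex Anal., **10** (2003), 149–168.

[4] R. E. Bruck, *On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space*, J. Math. Anal. Appl., **61** (1977), 159–164.

[5] C. E. Chidume and S. A. Mutangadura, *An example on the Mann iteration method for Lipschitz pseudocontractions*, Proc. Amer. Math. Soc., **129** (2001), 2359–2363.

[6] C. M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal., **13** (1973), 97–106.

[7] D. Gromoll and K. Grove, *One-dimensional metric foliations in constant curvature spaces*, in: Differential Geometry and Complex Analysis, Springer (1985), 165–168.

[8] P. Hartman and C. Olech, *On global asymptotic stability of solutions of differential equations*, Trans. Amer. Math. Soc., **104** (1962), 154–178.

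[9] T. Holding and I. Lestas, *Stability and instability in saddle point dynamics, Parts I and II*, arXiv:1707.07349 and arXiv:1707.07351.

[10] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc., **44** (1974), 147–150.

[11] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, **12** (1976), 747–756.

[12] P. Santos and S. Scheimberg, *An inexact subgradient algorithm for equilibrium problems*, Comput. Appl. Math., **30** (2011), 91–107.

[13] Z. Yao, Y.-C. Liou and L.-J. Zhu, *Extragradient methods with CQ technique for fixed point problems and equilibrium problems*, Filomat, **34** (2020), 4783–4793.
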